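# Deterministically Approximating Expected ROUGE-L to Additive Error under Weighted Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Text generation systems are judged by sequence-level metrics such as ROUGE-L, so a natural objective is the expected value of the metric under the model. This expectation is usually estimated by sampling, or replaced with a relaxation such as CALCS that is not guaranteed to be close to it. We show that it can be approximated without sampling when the model is a weighted context-free grammar, a class that includes word lattices, hidden Markov models and translation forests. For any grammar in Chomsky normal form with nonnegative rational weights, any reference and any output length, a deterministic algorithm computes the expected ROUGE-L to additive error $\epsilon$ in time $N^{O(1)}\exp(O(\epsilon^{-3}))$. Here $N$ is the combined size of the grammar, reference and output. We assume nothing about independence, mixing, ambiguity or the number of states. The same result holds for normalized edit distance. The proof rests on an invariance principle for the longest common subsequence, established through a quantum query argument; the algorithm itself is classical. The guarantee concerns the value of the objective and does not extend to its gradient.

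## 1 Introduction

Models for summarization, translation and speech recognition are commonly trained one token at a time and then evaluated on whole sequences. Two standard metrics depend on an optimal alignment with a reference. ROUGE-L is a normalized longest common subsequence (LCS) (Lin and Och, 2004), and word error rate is a normalized edit distance. Sequence-level training takes the expected metric as its objective (Ranzato et al., 2016).

The usual way to reach this expectation is to sample from the model, as in REINFORCE (Williams, 1992). To avoid the resulting variance, Yavuz et al. (2018) proposed CALCS, which runs the LCS recurrence on token probabilities. Their analysis compares CALCS with the score of the greedy hypothesis and is aimed at sharply peaked distributions. It leaves a basic question: can a deterministic computation follow the expected score as tightly as we wish, however uncertain the model is?

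The question arises even for models with an explicit finite description. Expectations of additive scores over lattices and forests can be computed exactly (Li and Eisner, 2009), but LCS places a maximum over alignments inside the expectation. For the expected edit distance to a probabilistic automaton, the known methods take exponential time in the worst case (Mohri, 2003; Calvo-Zaragoza et al., 2016), use randomness (Calvo-Zaragoza et al., 2016; Shannon, 2017), or give an estimate whose accuracy cannot be chosen (Xu et al., 2011).

The main obstacle is dependence. With independent tokens, one can cut the output into blocks and use concentration to replace block scores by their means, as in classical work on random strings (Alexander, 1994). A grammar can make one random choice that governs the whole output, further choices that govern its halves, and so on. The score then need not concentrate at any scale, and the best alignment can react to all these choices together.

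In this paper, we give a deterministic polynomial-time additive approximation scheme for arbitrary nonnegatively weighted grammars in Chomsky normal form. The exponent of the polynomial does not depend on the accuracy. To our knowledge, no deterministic polynomial-time scheme was known even for general probabilistic automata.

The algorithm keeps a weighted list of strings for each type of partial derivation. It combines lists from the bottom up, and shortens each new list while preserving the probabilities of certain *tests*. For outputs of length $n$ there are about $\log n$ rounds, so each round may lose only about a $1/\log n$ fraction of the length. Our central result is that, up to a logarithmic factor, a loss of $1/Q$ requires only tests that read about $\sqrt Q$ local alignment scores. With $Q$ near $\log n$, this square root makes the number of tests polynomial.

The contribution is theoretical. The constants are large, and we report no experiments.

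## 2 Approximating Expected Longest Common Subsequence

Consider a grammar with rules $A\to BC$ and $A\to a$ over a vocabulary $\Sigma$, each with a nonnegative rational weight. The weight of a derivation tree is the product of its rule weights. Fix a length $n\ge2$ for which the trees rooted at the start symbol have positive total weight. Draw such a tree in proportion to its weight, and let $\mu$ be the distribution of its yield $z\in\Sigma^n$.

Let $y$ be a reference of length $m\ge1$. We write $\mathrm{LCS}(y,z)$ for the length of a longest common subsequence, so that

$$\text{ROUGE-L}(y,z)=\frac{2\,\mathrm{LCS}(y,z)}{|y|+|z|}.$$

Let $N$ be $n$ plus the bit length of the grammar and the reference. The symbol $\log$ denotes the base-2 logarithm.

**Theorem 1.** *Fix $\gamma>0$. Given the grammar, $y$, $n$ and an integer $1/\epsilon\ge2$, a deterministic algorithm lists the support and probabilities of a distribution $\tilde\mu$ on $\Sigma^n$ such that*

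$$\big|\mathbb E_{\mu}\,\phi(\mathrm{LCS}(y,z))-\mathbb E_{\tilde\mu}\,\phi(\mathrm{LCS}(y,z))\big|\le\epsilon(m+n)$$

*for every 1-Lipschitz $\phi:\mathbb R\to\mathbb R$. Its running time is*

$$N^{O(1)}\exp\!\Big(O_\gamma\big((\epsilon^{-2}\log n)^{1/2+\gamma}\big)\Big).\tag{1}$$

Taking $\phi$ to be the identity gives the expected ROUGE-L to within $2\epsilon$. For $\gamma=1/10$, Young's inequality gives $(\epsilon^{-2}\log n)^{3/5}\le\epsilon^{-3}+\log n$, so Eq. 1 is at most $N^{O(1)}\exp(O(\epsilon^{-3}))$. With a smaller $\gamma$, the time remains polynomial for $\epsilon\ge(\log n)^{-c}$, for any fixed $c<1/2$.

The rest of this section proves the invariance principle, which does not involve grammars. Section 3 derives Theorem 1 from it.

### 2.1 Tables and Tests

We first prevent alignments from making long jumps in the reference. Fix an integer $R\ge2$. Form $y^\star$ by inserting, after every $R-1$ tokens of $y$, a *wildcard* that matches any one token. Every $R$ consecutive positions of $y^\star$ then contain a wildcard. Put $L(z)=\mathrm{LCS}(y^\star,z)$. Then

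$$0\le L(z)-\mathrm{LCS}(y,z)\le \frac m{R-1}.\tag{2}$$

Fix powers of two $\ell\ge1$ and $Q\ge4$, and set $\Delta=\ell/Q$. For each power of two $T$, define

$$g_T=\max(1,T\Delta),\qquad \kappa_T(i)=\Big\lfloor\frac{i}{RT\ell}\Big\rfloor .$$

We call the intervals on which $\kappa_T$ is constant *$T$-tiles*. For $T\le Q$, the number $g_T$ is a power of two dividing $\ell$. Rounding an integer down to a multiple of $g_T$ moves it by at most $T\Delta$.

Let $\mathcal E$ be the set of pairs $(i,j)$ of multiples of $g_1$ with $0\le i\le j\le|y^\star|$ and $j-i\le R\ell$.

**Definition 1.** *For a string $x$ of length at most $\ell$, let*

$$X_x(i,j)=\mathrm{LCS}(y^\star_{i+1}\cdots y^\star_j,\;x).$$

*With $\eta=\Delta/(2R^2Q^2)$, the* table *of $x$ is the function on $\mathcal E$ given by*

$$\hat X_x(i,j)=\eta\Big\lfloor\frac{X_x(i,j)}\eta\Big\rfloor-\eta\Big(\frac{j-i}{g_1}\Big)^2 .$$

The rounding leaves few possible values, and the quadratic term restores a property that rounding could destroy. A *sublattice* of $\mathbb Z^d$ is a set closed under coordinatewise maximum $\vee$ and minimum $\wedge$. A function $H$ on it is *supermodular* if

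$$H(u\vee v)+H(u\wedge v)\ge H(u)+H(v).$$

Suppose $z=x_1\cdots x_k$ is divided into $k$ *slots*, each holding a possibly empty string of length at most $\ell$. A *path* is a sequence $\pi=(i_0,\dots,i_k)$ with $i_0=0$ and $(i_{t-1},i_t)\in\mathcal E$ for every $t$. Both $\mathcal E$ and the set $\Pi$ of paths are sublattices.

**Lemma 1.** *[Table structure] The following hold.*

*(a) $0\le X_x\le\ell$ and $X_x-\Delta\le\hat X_x\le X_x$. Moreover, $|X_x(i,j)-X_x(i',j')|\le|i-i'|+|j-j'|$.*

*(b) $\hat X_x$ is supermodular on $\mathcal E$.*

*(c) $L(z)-3k\Delta\le\max_{\pi\in\Pi}\sum_t\hat X_{x_t}(i_{t-1},i_t)\le L(z)$.*

*Proof.* The proof is deferred to Appendix A. □

A partial derivation generates text on both sides of a missing subtree, so our tests apply to pairs of strings.

**Definition 2.** *A* window *is a set $\{(i,j)\in\mathcal E:\kappa_{Q^2}(i)\in\{a,a+1\}\}$, where $a$ is an integer in $[0,|y^\star|]$. A* test of degree $D$ *chooses two windows $W,W'$ and prescribes the values of at most $D$ entries, taken from $\hat X_x$ on $W$ and from $\hat X_{x'}$ on $W'$. A pair $(x,x')$ passes the test if its tables have these values.*

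A window has $(RQ)^{O(1)}$ entries. Each entry is a multiple of $\eta$ in $[-\Delta,\ell]$, so it has $(RQ)^{O(1)}$ possible values. Hence, for every $\ell$, the number of tests is at most

$$F=(2m+1)^2(RQ)^{O(D)}.\tag{3}$$

This count includes the empty test, which every pair passes.

### 2.2 On the Accuracy of Matching Tests

We now show that the tests nearly determine the distribution of $L$.

**Theorem 2.** *[Invariance] For every $\gamma>0$ there is a constant $C_\gamma$ such that the following holds with $D=\lceil C_\gamma(RQ)^{1/2+\gamma}\rceil$. Partition $k$ slots into pairs, not necessarily adjacent. For each pair of slots, take two distributions on pairs of strings of length at most $\ell$ that give every test of degree $D$ the same probability. Form $z$ by independent draws from the first distributions, and $z'$ by independent draws from the second. Then, for every 1-Lipschitz $\phi$,*

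$$|\mathbb E\,\phi(L(z))-\mathbb E\,\phi(L(z'))|\le310\,k\ell\,\frac{\log Q}{Q}.$$

The proof has three steps. We perturb the path scores so that nearly optimal paths occupy few tiles. We then show that the perturbed optimum, viewed as a function of one pair, is close to a linear combination of tests. Finally, we exchange the distributions one pair at a time. The perturbation is used only in the analysis.

#### 2.2.1 Isolating the Nearly Optimal Paths

Let $\mathcal T=\{1,2,4,\dots,Q\}\cup\{Q^2\}$, and let the $\xi_{T,u,a}$ be independent exponential variables of mean 1. Define

$$S(\pi)=\sum_{t=1}^k\hat X_{x_t}(i_{t-1},i_t)+\sum_{T\in\mathcal T}\ \sum_{\substack{1\le u\le k\\ T\mid u}}24T\Delta\;\xi_{T,u,\kappa_T(i_u)},$$

and put $V=V(z,\xi)=\max_{\pi\in\Pi}S(\pi)$.

**Lemma 2.** *[Cost of the perturbation] For every $z$, we have $\mathbb E_\xi|V-L(z)|\le150\,k\Delta\log Q$.*

*Proof.* Fix $T$ and put $K=\lfloor k/T\rfloor$. Along a path, the sequence $\kappa_T(i_0),\kappa_T(i_T),\kappa_T(i_{2T}),\dots$ starts at 0 and has increments 0 or 1. There are at most $2^K$ such sequences, and each selects $K$ independent variables $\xi$.

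Let $Y$ be the largest of the corresponding sums. Since $\mathbb E e^{\xi/2}=2$, Jensen's inequality gives $e^{\mathbb EY/2}\le2^K\cdot2^K$, so $\mathbb EY\le3K$. The maximum contribution of scale $T$ is therefore nonnegative and has mean at most $72k\Delta$.

There are $\log Q+2$ scales. Adding the $3k\Delta$ from Lemma 1(c) and using $\log Q\ge2$ gives the bound. □

Fix paired slots $t<t'$. For a power of two $T\le Q$, a *$T$-cell* is a nonempty set of the form

$$\{\pi\in\Pi:\ \kappa_T(i_{t-1})=a,\ \kappa_T(i_{t'-1})=a'\}.$$

Cells are sublattices. For $T<Q$, each $2T$-cell is a union of at most four $T$-cells.

Put $r=\lceil5\ln Q\rceil$. Call $(z,\xi)$ *good* if both of the following hold.

- **(G1)** For every power of two $T\le Q$, the paths with $S(\pi)\ge V-24T\Delta$ meet at most $4r^2$ of the $T$-cells.
- **(G2)** Over the paths with $S(\pi)\ge V-24\ell$, each of $i_{t-1}$ and $i_{t'-1}$ stays within two adjacent $Q^2$-tiles.

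**Lemma 3.** *[Isolation] For every $z$, the probability over $\xi$ that $(z,\xi)$ is not good is at most $4/Q$.*

*Proof.* We use a known property of exponential shifts (Miller et al., 2015). For finitely many reals $h_a$ and independent mean-one exponentials $\xi_a$,

$$\Pr\big[\text{more than $p$ of the } h_a+\xi_a\text{ are within $\beta$ of their maximum}\big]\le(1-e^{-\beta})^p.\tag{4}$$

To see this, assume there are more than $p$ indices. Condition on the set of the top $p$ indices and on all other values, and let $\theta$ be the largest of those other values. The top $p$ values are then independent. By memorylessness, each is distributed as $\max(h_a,\theta)$ plus a mean-one exponential. The event requires all of them to be at most $\theta+\beta$, which proves Eq. 4.

Now fix $T\in\mathcal T$ and put $u=T\lfloor(t-1)/T\rfloor$. Every path satisfies

$$\kappa_T(i_{t-1})-\kappa_T(i_u)\in\{0,1\}.\tag{5}$$

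If $u=0$, then $\kappa_T(i_u)$ has only one possible value. Otherwise, condition on all the noise except the variables $\xi_{T,u,a}$. The best score among paths with $\kappa_T(i_u)=a$ has the form $24T\Delta(h_a+\xi_{T,u,a})$ with $h_a$ fixed, so Eq. 4 applies.

CASE 1: $T\le Q$. Take $\beta=1$ and $p=r$. Except with probability $(1-1/e)^r\le Q^{-2}$, the paths within $24T\Delta$ of the optimum have at most $r$ values of $\kappa_T(i_u)$. By Eq. 5, they have at most $2r$ values of $\kappa_T(i_{t-1})$.

CASE 2: $T=Q^2$. Take $\beta=1/Q$ and $p=1$. Except with probability at most $1/Q$, the paths within $24\ell$ of the optimum share one value of $\kappa_T(i_u)$. By Eq. 5, their positions $i_{t-1}$ lie in two adjacent tiles.

The same argument applies to $t'$. The total failure probability is at most $2(\log Q+1)/Q^2+2/Q\le4/Q$. □

#### 2.2.2 Bounding the Degree

We obtain the required combination of tests from a quantum query algorithm. In this model, the input is an array over a finite alphabet. Only queries to the array are counted, and all other computation is free. We use two standard facts.

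- **Polynomial method** (Beals et al., 2001; Aaronson and Shi, 2004). If an algorithm makes at most $q$ queries, then the probability of each output is a polynomial of degree at most $2q$ in the indicators "entry $e$ has value $v$".
- **Maximum finding** (Dürr and Høyer, 1996, with error reduction as in Buhrman et al., 1998). Suppose each of $K\ge2$ quantities can be computed with error at most $1/3$ using $q$ queries. Then an index attaining their maximum can be found with error at most $1/10$ using $O(q\sqrt K\log K)$ queries.

**Lemma 4.** *[Supermodular search] Fix $d$ and $\gamma>0$. Let $\Lambda\subset\mathbb Z^d$ be a known nonempty sublattice in which each coordinate takes at most $M$ values. Given query access to a supermodular function on $\Lambda$ with values in a known finite set, a quantum algorithm finds a maximizer with error at most $1/3$ using $O_{d,\gamma}(M^{1/2+\gamma})$ queries.*

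*Proof.* The proof is deferred to Appendix B. □

Isolation lets us apply this search to only a few cells at each scale.

**Lemma 5.** *[Low degree] Let $C_\gamma$ be sufficiently large. Fix a 1-Lipschitz $\phi$, the noise $\xi$, and the strings outside slots $t,t'$. There is a linear combination $P$ of indicators of tests of degree $D$ such that, for all contents $(x,x')$ of these two slots,*

$$|P(x,x')-\phi(V)|\le\frac{4\ell}Q+4\ell\cdot\mathbb 1[(z,\xi)\text{ is not good}].$$

*Proof.* We describe an algorithm that tries to compute $V$ by querying $\hat X_x$ and $\hat X_{x'}$. Let $S^-$ be $S$ without the two table terms for slots $t$ and $t'$. This function is known without queries. It is supermodular, by Lemma 1(b) and because each noise term depends on a single coordinate. With $c=\max_\Pi S^-$, we have $|V-c|\le2\ell$.

STEP 1: *Estimating a cell.* For a $Q$-cell $B$, let $e(B)=\max_BS^-$, which needs no queries.

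For $T<Q$, let $\rho(\pi)$ be $(i_{t-1},i_t,i_{t'-1},i_{t'})$ with each coordinate rounded down to a multiple of $g_T$. Both rounded pairs remain in $\mathcal E$, because $g_1$ divides $g_T$ and $g_T$ divides $R\ell$. For a $T$-cell $B$ and $v\in\rho(B)$, put

$$H(v)=\max_{\pi\in B:\ \rho(\pi)=v}S^-(\pi)+\hat X_x(v_1,v_2)+\hat X_{x'}(v_3,v_4),$$

and let $e(B)=\max_vH(v)$. By Lemma 1(a), rounding changes each of the two table terms by at most $2T\Delta+\Delta$. Hence

$$\big|e(B)-\max_BS\big|\le6T\Delta.\tag{6}$$

This also holds for $T=Q$, where the error is at most $2\ell$. For $T=1$ nothing is rounded, so the estimate is exact.

The map $\rho$ preserves $\vee$ and $\wedge$, so $\rho(B)$ is a sublattice. The first term of $H$ is supermodular: if $\pi,\pi'$ attain it at $v,v'$, then $\pi\vee\pi'$ and $\pi\wedge\pi'$ are admissible at $v\vee v'$ and $v\wedge v'$. Thus $H$ is supermodular, and one evaluation of $H$ costs $O(1)$ queries.

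Each coordinate of $\rho(B)$ ranges over multiples of $g_T$ in at most two $T$-tiles, so it takes at most $2RQ$ values. Lemma 4 therefore computes $e(B)$ with $O_\gamma((RQ)^{1/2+\gamma/2})$ queries.

STEP 2: *Refining the cells.* Process the scales $T=Q,Q/2,\dots,1$. At scale $Q$, estimate every cell. At each later scale, estimate the subcells of the cells retained at the previous scale. Retain the cells whose estimate is within $12T\Delta$ of the largest estimate at that scale.

Abort if more than $4r^2$ cells are retained at any scale. Also abort at scale $Q$ unless, over all retained cells, each of $i_{t-1}$ and $i_{t'-1}$ stays within two adjacent $Q^2$-tiles. On aborting, output $c$. Otherwise, output the largest estimate at scale 1, clipped to $[c-2\ell,c+2\ell]$.

At most $16r^2\log Q$ estimates use queries. Repeat each search $O(\log Q)$ times, so that all these estimates are computed correctly with probability at least $1-1/Q$. The total number of queries is $O_\gamma((RQ)^{1/2+\gamma/2}\log^4Q)$, which is at most $D/2$ for large $C_\gamma$.

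STEP 3: *Correctness.* Suppose $(z,\xi)$ is good and all estimates are computed correctly. Fix an optimal path. By Eq. 6, its $T$-cell has estimate at least $V-6T\Delta$, and no estimate exceeds $V+6T\Delta$. Inductively, this cell is retained at every scale.

Every retained cell therefore has estimate at least $V-18T\Delta$, and so contains a path of score at least $V-24T\Delta$. By (G1), at most $4r^2$ cells are retained. The $Q^2$-tiles of $i_{t-1}$ and $i_{t'-1}$ are constant on each $Q$-cell, so (G2) rules out the other abort. The output is exactly $V$.

STEP 4: *Passing to tests.* Scale $Q$ uses no queries. If the algorithm aborts there, its output is constant. Otherwise, that scale fixes one window for each table, independently of $(x,x')$. All later queries lie in these windows, because rounding to a multiple of $g_T$ never leaves a $T$-tile.

Let $P(x,x')$ be the expected value of $\phi(\text{output})$. By the polynomial method, $P$ is a linear combination of indicators of tests of degree $D$. The output is always within $4\ell$ of $V$, and in the good case it equals $V$ with probability at least $1-1/Q$. The stated bound follows. □

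#### 2.2.3 Bounding the Replacement Error

*Proof of Theorem 2.* Exchange the distributions one pair of slots at a time. In one exchange, condition on the other strings and on $\xi$. The function $P$ from Lemma 5 has the same mean under both distributions, since they agree on every test.

Now average the error bound of Lemma 5, applying Lemma 3 to each fixed $z$. The exchange changes $\mathbb E\,\phi(V)$ by at most

$$2\Big(\frac{4\ell}Q+4\ell\cdot\frac4Q\Big)=40\Delta .$$

There are $k/2$ exchanges. Using Lemma 2 to pass between $V$ and $L$ at both ends gives a total of at most $20k\Delta+300k\Delta\log Q\le310k\Delta\log Q$. □

## 3 Model and Algorithm

Theorem 2 requires independent pairs of strings. We first show that a grammar provides such pairs at every scale, after suitable conditioning. We then give the algorithm and control its total error.

### 3.1 Splitting Derivations

A *piece* is a derivation tree, rooted at any nonterminal, in which at most one leaf is an unexpanded nonterminal. That leaf is called the *hole*. The yield of a piece is the pair $(x,x')$ of terminal strings to the left and right of the hole. If there is no hole, $x$ is the whole terminal string and $x'$ is empty.

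The *size* of a piece is $|x|+|x'|$. Its *type* records the root label, the hole label if there is one, and the two lengths.

There are $N^{O(1)}$ types of size at most $n$. Their total weights can be computed exactly in polynomial time by recursion on the rule at the root. For a type $\tau$ of positive weight, let $\nu_\tau$ be the distribution of the yield of a piece drawn in proportion to its weight. For the root type of the whole derivation, this distribution is $\mu$.

The next lemma adapts the depth reduction of Valiant et al. (1983).

**Lemma 6.** *[Balanced splitting] If $\tau$ has size $s\ge2$, then $\nu_\tau$ can be generated as follows. Draw one of $N^{O(1)}$ patterns, whose probabilities are computable in polynomial time. The pattern specifies at most five types $\tau_i$ of size at most $s/2$. Draw their yields independently from the $\nu_{\tau_i}$, and concatenate the resulting strings into a pair as the pattern specifies.*

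*Proof.* We define a canonical way to cut a piece.

CASE 1: *There is no hole.* Descend from the root while some child has more than $s/2$ terminals below it. The last node has more than $s/2\ge1$ terminals below it, so its rule is binary. Removing that rule leaves an upper piece with a hole and two subtrees, all of size at most $s/2$.

CASE 2: *There is a hole.* Each rule on the path from the root to the hole has one side subtree. Take the first rule at which the cumulative size of the side subtrees exceeds $s/2$. Removing it leaves an upper piece and a lower piece, both of size at most $s/2$, together with its side subtree. If that subtree has size at least 2, cut it as in Case 1.

The pattern records the removed rules, the types of the parts, and how the parts fit together. The cut is determined by sizes alone. Hence any parts of the recorded types assemble into a piece with the same pattern, and each piece with that pattern arises exactly once.

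Weights multiply under this assembly, so the parts are independent given the pattern. The weight of a pattern is the product of the weights of its removed rules and the total weights of its types. Parts of size 0 have empty yield and are dropped. □

### 3.2 Building the Lists and Controlling the Error

*Proof of Theorem 1.* Put $R=1+2/\epsilon$ and $h=\lceil\log n\rceil$. Let $Q\ge4$ be the least power of two with

$$10^4\,h\,\frac{\log Q}Q\le\epsilon.\tag{7}$$

Take $D$ from Theorem 2 with $\gamma/2$ in place of $\gamma$, and let $F$ be an integer bound as in Eq. 3.

**Construction.** We compute an explicit distribution $\tilde\nu_\tau$ for every type of positive weight, in order of size. For size 1, put $\tilde\nu_\tau=\nu_\tau$. For a larger size in $(\ell/2,\ell]$, where $\ell$ is a power of two, perform three steps.

1. *Combine.* List the distribution $\bar\nu_\tau$ obtained from Lemma 6 when each $\nu_{\tau_i}$ is replaced by $\tilde\nu_{\tau_i}$.
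2. *Reduce.* Find a distribution $\nu^\circ_\tau$ on at most $F$ of the listed pairs that agrees with $\bar\nu_\tau$ on every test of degree $D$ for this $\ell$. The requirements are at most $F$ linear equations in nonnegative weights, and $\bar\nu_\tau$ satisfies them. A basic feasible solution has at most $F$ nonzero weights and can be found by linear programming. The empty test ensures that the weights sum to 1.
3. *Round.* Round the probabilities down to multiples of $1/(FQ)$, and give the leftover mass to one pair in the support. The result is $\tilde\nu_\tau$. Its total variation distance from $\nu^\circ_\tau$ is at most $1/Q$.

The output $\tilde\mu$ is the distribution computed for the root type.

**Error.** For $\ell=1,2,4,\dots,2^h$, define a distribution $\mu_\ell$ as follows. Start from the root type, and keep splitting by random patterns until every piece has size at most $\ell$. Then fill the remaining pieces independently from their distributions $\tilde\nu_\tau$. Thus $\mu_1=\mu$ and $\mu_{2^h}=\tilde\mu$.

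We first count the remaining pieces. A split at least halves the size. Hence, for each $a\ge0$, the pieces with size in $(2^a\ell,2^{a+1}\ell]$ cover disjoint sets of output positions, and there are at most $n/(2^a\ell)$ of them. At most $2n/\ell$ pieces are therefore split, and at most $10n/\ell$ remain. The last bound also holds if nothing is split, because $\ell<2n$. Given the patterns, the output thus consists of $k\le20n/\ell$ slots in a fixed order, grouped into independent pairs.

For $\ell\ge2$, compare $\mu_{\ell/2}$ with $\mu_\ell$, conditioning on the patterns of all pieces larger than $\ell$. A remaining piece of size at most $\ell/2$ has the same distribution in both. A remaining piece of size in $(\ell/2,\ell]$ is split exactly once more under $\mu_{\ell/2}$. It therefore has distribution $\bar\nu_\tau$ under $\mu_{\ell/2}$ and $\tilde\nu_\tau$ under $\mu_\ell$.

By Theorem 2, replacing all these $\bar\nu_\tau$ by $\nu^\circ_\tau$ changes $\mathbb E\,\phi(L)$ by at most $6200\,n(\log Q)/Q$. Changing the yield of one piece changes $L$ by at most $\ell$, so the rounding step adds at most $(10n/\ell)(\ell/Q)$. After averaging over the patterns,

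$$|\mathbb E_{\mu_{\ell/2}}\phi(L)-\mathbb E_{\mu_\ell}\phi(L)|\le10^4\,n\,\frac{\log Q}Q .$$

By Eq. 7, the $h$ comparisons contribute at most $\epsilon n$. By Eq. 2, passing between $L$ and $\mathrm{LCS}(y,\cdot)$ at both ends adds at most $\epsilon m$.

**Running time.** Each combined list has at most $N^{O(1)}F^5$ entries. Tables are computed by the ordinary LCS recurrence. The rounding step prevents bit lengths from growing between levels. The total time is therefore polynomial in $N$, $F$ and $Q$.

With $U=\epsilon^{-2}\log n$, we have $RQ=O(U\log U)$. Hence $D\log(RQ)=O_\gamma(U^{1/2+\gamma})$, and Eq. 3 gives Eq. 1. □

## 4 Consequences for Sequence Level Objectives

### 4.1 Random Lengths and Edit Distance

For normalized models, the output length need not be fixed.

**Corollary 1.** *Let $z$ be generated by a probabilistic context-free grammar in Chomsky normal form, or by a probabilistic finite automaton without empty transitions. Assume that the probabilities are rational and that generation terminates almost surely. The expectations of $\text{ROUGE-L}(y,z)$ and of $\mathrm{ED}(y,z)/(|y|+|z|)$, where $\mathrm{ED}$ is unit-cost edit distance, can be computed deterministically to additive error $\epsilon$. The running time is $\exp(O(\epsilon^{-3}))$ times a fixed polynomial in the size of the model and $y$.*

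*Proof.* Apart from the empty output, an automaton converts directly into a grammar of the required form, with a nonterminal for each state and each token.

For edit distance, let $\bar x$ be $x$ with a new symbol $\#$ placed before every token. The blow-up identity of Tiskin (2013) states that

$$\mathrm{ED}(y,z)=|y|+|z|-\mathrm{LCS}(\bar y,\bar z).$$

A grammar for $\bar z$ is obtained by making each terminal rule produce $\#a$ in place of $a$. Thus Theorem 1 handles both scores at any fixed length.

If $|z|>4m/\epsilon$, then ROUGE-L is within $\epsilon/2$ of 0 and the normalized edit distance is within $\epsilon/2$ of 1. For each length up to $4m/\epsilon$, compute its probability exactly and, if that is positive, approximate the conditional expectation to within $\epsilon/2$. Lengths 0 and 1 are handled directly. Averaging over lengths proves the claim. □

### 4.2 A Continuous Surrogate

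The algorithm makes discrete choices, but a standard interpolation turns its output into a continuous objective.

**Corollary 2.** *Fix $y$, $n$, $\epsilon$ and $d$ rules in Chomsky normal form that generate some string of length $n$. There is a function of the positive rule weights that is continuous, piecewise linear in their logarithms, and everywhere within $\epsilon$ of the expected ROUGE-L at length $n$. Its value at any point is an explicit weighted average of at most $d+1$ estimates from Theorem 1.*

*Proof.* Put $\lambda=1+\epsilon/(8n)$ and write the weights as $\lambda^{\theta_1},\dots,\lambda^{\theta_d}$. For integer exponents, let $J(\theta)$ be the estimate from Theorem 1, computed with ROUGE-L error at most $\epsilon/2$. Define

$$\tilde J(\theta)=\int_0^1J\big(\lfloor\theta_1+u\rfloor,\dots,\lfloor\theta_d+u\rfloor\big)\,du .$$

This function is continuous and piecewise linear, and the integrand is constant on each of at most $d+1$ intervals.

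Rounding changes each weight by a factor of at most $\lambda$, and every derivation uses $2n-1$ rules. Each derivation therefore keeps at least a fraction $\lambda^{-4n}\ge1-\epsilon/2$ of its probability. The expected ROUGE-L changes by at most $\epsilon/2$, which proves the bound. □

A maximizer of $\tilde J$ over any set of positive weights is thus within $2\epsilon$ of the best expected ROUGE-L on that set. We do not claim that such a maximizer is easy to find, or that $\nabla\tilde J$ is close to the true gradient.

### 4.3 Why the Model Needs Structure

No deterministic scheme exists for a model given only through next-token queries. Let $n$ be even and $y=a^n$. Consider the model that emits $n/2$ fair bits and then only the token $b$, so that its expected ROUGE-L is 0.

Suppose an algorithm queries continuations of fewer than half of the $2^{n/2}$ bit strings. Its answers are also consistent with a model that continues every other bit string with $a^{n/2}$, and that model scores more than $1/4$. Additive error $1/8$ therefore requires exponentially many queries.

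## 5 Related Work

**Relaxations of Sequence Metrics.** CALCS (Yavuz et al., 2018) is the starting point of this work. It is inexpensive and applies to arbitrary neural decoders, whereas our result gives adjustable accuracy for the expected score of a grammar. Zouhar et al. (2026) relax $n$-gram metrics for independent positions, and prove constant-factor bounds on expected match counts against a fixed reference. Re et al. (2026) reduce the variance of sampling estimators for general functions of an autoregressive model's output.

**Expected Alignment Scores.** The closest earlier work is that of Calvo-Zaragoza et al. (2016), who give an exact exponential-time algorithm and a randomized approximation scheme for the expected edit distance from a string to a probabilistic automaton. Randomized methods have a much better dependence on $\epsilon$ than ours; our contribution is to remove the randomness while keeping polynomial time for fixed additive accuracy. Bilardi and Schimd (2022) study computable bounds for uniformly random strings.

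**Compressing Distributions.** Alternating combination and reduction is a classical method of derandomization (Matoušek, 1995). Preserving prescribed statistics on a small support appears in Koller and Megiddo (1994) and in the recombination method of Litterer and Lyons (2012). Bhattacharyya et al. (2026) use domain reduction to estimate total variation distance between structured models. The new ingredient here is Theorem 2, which identifies a small enough family of statistics for LCS.

**Proof Techniques.** Supermodularity of alignment tables is the familiar Monge property (Apostolico et al., 1990; Tiskin, 2013), and our sublattice arguments follow Topkis (1978). Decomposing alignments across scales is common in edit distance approximation (Andoni et al., 2010; Mao and Rubinstein, 2026). Exchanging one variable at a time is Lindeberg's method (Chatterjee, 2006). Drucker and de Wolf (2011) survey the use of quantum algorithms to construct polynomials. Lemma 4 is similar in spirit to the square-root search of sorted two-dimensional arrays by Montanaro (2007).

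## 6 Conclusion and Future Work

We showed that expected ROUGE-L and normalized edit distance have deterministic polynomial-time additive approximation schemes under all nonnegatively weighted grammars in Chomsky normal form. The reason is that a long block affects the distribution of the LCS, up to a small error, only through low-degree statistics of its local alignment table.

Three questions remain. The first is whether relative error is achievable for these models when the expected score is very small. The second is whether the dependence on $1/\epsilon$ can be made polynomial. The third is whether a surrogate that is uniformly accurate over all grammars can also have gradients that provably help optimization.

## References

S. Aaronson and Y. Shi. 2004. Quantum lower bounds for the collision and the element distinctness problems. *Journal of the ACM*.

K. Alexander. 1994. The rate of convergence of the mean length of the longest common subsequence. *Annals of Applied Probability*.

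A. Andoni, R. Krauthgamer, and K. Onak. 2010. Polylogarithmic approximation for edit distance and the asymmetric query complexity. In *FOCS*.

A. Apostolico, M. Atallah, L. Larmore, and S. McFaddin. 1990. Efficient parallel algorithms for string editing and related problems. *SIAM Journal on Computing*.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. 2001. Quantum lower bounds by polynomials. *Journal of the ACM*.

A. Bhattacharyya, G. Cormode, Y. Fu, and K. Meel. 2026. Total variation distance estimation through domain reduction. *arXiv:2609.18707*.

G. Bilardi and M. Schimd. 2022. Computable bounds and Monte Carlo estimates of the expected edit distance. *arXiv:2211.07644*.

H. Buhrman, R. Cleve, and A. Wigderson. 1998. Quantum vs. classical communication and computation. In *STOC*.

J. Calvo-Zaragoza, C. de la Higuera, and J. Oncina. 2016. Computing the expected edit distance from a string to a PFA. In *CIAA*.

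S. Chatterjee. 2006. A generalization of the Lindeberg principle. *Annals of Probability*.

A. Drucker and R. de Wolf. 2011. Quantum proofs for classical theorems. *Theory of Computing Graduate Surveys*.

C. Dürr and P. Høyer. 1996. A quantum algorithm for finding the minimum. *arXiv:quant-ph/9607014*.

D. Koller and N. Megiddo. 1994. Constructing small sample spaces satisfying given constraints. *SIAM Journal on Discrete Mathematics*.

Z. Li and J. Eisner. 2009. First- and second-order expectation semirings with applications to minimum-risk training on translation forests. In *EMNLP*.

C.-Y. Lin and F. J. Och. 2004. Automatic evaluation of machine translation quality using longest common subsequence and skip-bigram statistics. In *ACL*.

C. Litterer and T. Lyons. 2012. High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability*.

X. Mao and A. Rubinstein. 2026. Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time. *arXiv:2603.29702*.

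J. Matoušek. 1995. Approximations and optimal geometric divide-and-conquer. *Journal of Computer and System Sciences*.

G. Miller, R. Peng, A. Vladu, and S. C. Xu. 2015. Improved parallel algorithms for spanners and hopsets. In *SPAA*.

M. Mohri. 2003. Edit-distance of weighted automata: General definitions and algorithms. *International Journal of Foundations of Computer Science*.

A. Montanaro. 2007. Quantum search of partially ordered sets. *arXiv:quant-ph/0702196*.

M. Ranzato, S. Chopra, M. Auli, and W. Zaremba. 2016. Sequence level training with recurrent neural networks. In *ICLR*.

F. I. Re, S. Ghosh, T. Vieira, and R. Cotterell. 2026. Estimating great expectations under autoregressive language models with potentials. *arXiv:2610.11399*.

M. Shannon. 2017. Optimizing expected word error rate via sampling for speech recognition. In *Interspeech*.

A. Tiskin. 2013. Semi-local string comparison: Algorithmic techniques and applications. *arXiv:0707.3619*.

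D. Topkis. 1978. Minimizing a submodular function on a lattice. *Operations Research*.

L. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. 1983. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*.

R. Williams. 1992. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.

H. Xu, D. Povey, L. Mangu, and J. Zhu. 2011. Minimum Bayes risk decoding and system combination based on a recursion for edit distance. *Computer Speech and Language*.

S. Yavuz, C.-C. Chiu, P. Nguyen, and Y. Wu. 2018. CALCS: Continuously approximating longest common subsequence for sequence level optimization. In *EMNLP*.

V. Zouhar, N. Bafna, M. Züfle, E. Tokarchuk, P. Chen, and B. Egressy. 2026. Soft metrics: Continuous relaxations of ChrF, BLEU, and ROUGE. *arXiv:2612.34587*.

## A Proof of Lemma 1

**(a)** A common subsequence has length at most $|x|\le\ell$. Adding or removing one symbol of the reference changes the LCS by at most 1. On $\mathcal E$ we have $(j-i)/g_1\le RQ$, so

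$$0\le X_x-\hat X_x\le\eta(1+R^2Q^2)\le\Delta .$$

**(b)** The supermodular inequality is trivial for comparable points. It remains to consider $(i,j'),(i',j)\in\mathcal E$ with $i<i'\le j<j'$.

The value $X_x(i,j)$ is the maximum weight of a directed route from $(i,0)$ to $(j,|x|)$ in the alignment grid. Horizontal and vertical edges have weight 0, and each match gives a diagonal edge of weight 1. This graph is planar, so a route from $(i,0)$ to $(j',|x|)$ shares a vertex with any route from $(i',0)$ to $(j,|x|)$. Exchanging the tails of two optimal routes gives

$$X_x(i,j)+X_x(i',j')-X_x(i,j')-X_x(i',j)\ge0 .$$

Rounding down to multiples of $\eta$ lowers this expression by less than $2\eta$. The quadratic term in $\hat X_x$ raises it by $2\eta(i'-i)(j'-j)/g_1^2\ge2\eta$. Hence $\hat X_x$ is supermodular.

**(c)** Common subsequences of the slots with consecutive intervals of $y^\star$ can be concatenated. Together with $\hat X\le X$, this gives the upper bound.

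For the lower bound, take a longest subsequence of $z$ that can be matched into $y^\star$. Match it greedily, sending each token to the earliest possible position. Every $R$ consecutive positions contain a wildcard, so each token advances the position by at most $R$.

Let $i_t$ be the position reached after the tokens from $x_1\cdots x_t$, with $i_0=0$. Then $0\le i_t-i_{t-1}\le R\ell$ and $\sum_tX_{x_t}(i_{t-1},i_t)\ge L(z)$. Round each $i_t$ down to a multiple of $g_1$. Since $g_1$ divides $R\ell$, the result is a path in $\Pi$. By (a), each slot loses at most $2\Delta$ from moving its endpoints and at most $\Delta$ from replacing $X$ with $\hat X$. □

## B Proof of Lemma 4

Fix an integer $b\ge3$. Let $q(d,p)\ge1$ be a number of queries that suffices in dimension $d$ when each coordinate takes at most $b^p+3$ values. We may take $q(0,p)=1$, and exhaustive search gives $q(d,0)\le4^d$.

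Every search below returns a point of its domain, even when it errs. Its error can be reduced by repeating it and keeping the best point.

Suppose $d,p\ge1$. In each coordinate, sort the values attained in $\Lambda$ and mark every $(b^{p-1}+2)$-th one. This marks at most $b$ values per coordinate, and each run of unmarked values has at most $b^{p-1}+1$ members.

For $u\le v$ in $\Lambda$, write $[u,v]=\{w\in\Lambda:u\le w\le v\}$. We maintain a chain in $\Lambda$, initially consisting of its least and greatest elements. The invariant is that some interval between consecutive elements of the chain contains a global maximizer of the function $H$.

Process each marked value $s$ of each coordinate $j$ as follows. Choose consecutive chain elements $u\le v$ with $u_j\le s\le v_j$, and consider the slice

$$Z=\{w\in[u,v]:w_j=s\}.$$

The slice is nonempty: some $f\in\Lambda$ has $f_j=s$, and then $(f\vee u)\wedge v\in Z$. It is a sublattice with one coordinate fixed. Find a maximizer $w$ of $H$ on $Z$ by a search in dimension $d-1$, and insert $w$ into the chain.

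To check the invariant, let $f\in[u,v]$ be a global maximizer.

CASE 1: $f_j\le s$. Then $f\vee w\in Z$, so $H(f\vee w)\le H(w)$. Supermodularity gives $H(f\wedge w)\ge H(f)$. Thus $f\wedge w\in[u,w]$ is a global maximizer.

CASE 2: $f_j>s$. Then $f\wedge w\in Z$, and the same argument shows that $f\vee w\in[w,v]$ is a global maximizer.

After at most $db$ insertions, there are at most $db+1$ intervals. No marked value lies strictly between the corresponding coordinates of the endpoints of an interval. Each coordinate therefore takes at most $b^{p-1}+3$ values in each interval, and the maximum on an interval can be computed with $q(d,p-1)+1$ queries. Use maximum finding to choose the best interval, and then search that interval for a maximizer.

Reduce the error of each slice search to $1/(10db)$ and that of the final search to $1/10$. The total error is then below $1/3$. For some $A\ge2$ with $A=O_d(\log b)$, valid in all dimensions up to the original one, we obtain

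$$q(d,p)\le A\big(b\,q(d-1,p)+\sqrt b\;q(d,p-1)\big).$$

Induction on $d+p$ gives

$$q(d,p)\le(2A)^{d+p}\,b^{\,d+p/2}.$$

Finally, fix an integer $p>d/\gamma$ and take $b=\max(3,\lceil M^{1/p}\rceil)$. The number of queries is

$$O_{d,p}\big(M^{1/2+d/p}\log^{d+p}(2M)\big)=O_{d,\gamma}(M^{1/2+\gamma}).\qquad\square$$
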